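# REACT Versus Kriging: The Exact Price of a Polynomial Basis

Claude

*Autonomous unpublished manuscript*

A REACT fit shrinks the coefficients of the data in an ordered orthonormal basis. How much worse can it be, at an arbitrary mean vector, than the best spline or kriging smoother for that mean? We answer this for Gaussian observations at $n$ sites that evenly fill a convex region $\Omega\subset R^q$, the error variance being known or estimated at rate $n^{-1/2}$. The competitors are all isotropic kriging smoothers that have a nonincreasing, polynomially bounded spectral density and at most $n^{1-c}$ degrees of freedom. Apart from an additive polylogarithmic term, the worst risk ratio for monotone shrinkage in the orthogonal polynomial basis converges to an explicit function $\Gamma(\Omega)$ of diameter and volume. It equals $\pi/2$ on an interval, $2$ on a disk, and $\pi$ on a square. For nested selection the limit is $1+\Gamma(\Omega)$. For the discrete cosine basis on an interval, both ratios diverge. A basis built from band-limited functions attains the limits $1$ and $2$, and no basis does better.

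KEY WORDS: basis economy, Gaussian process regression, monotone shrinkage, oracle inequality, smoothing spline.

## 1. INTRODUCTION

Beran (2000) found that REACT fits hold their own against spline, kernel and local polynomial fits on several standard scatterplots. His minimax theory explains this success over sets of means that are defined through the chosen basis. It does not say whether a conventional smoother might win by a wide margin at some other mean. This paper determines that margin for spline and kriging smoothers.

Let $x_1,\dots,x_n$ be sites, ties allowed, in a compact convex set $\Omega\subset R^q$ with volume $|\Omega|>0$ and diameter $D$. The response $y$ is Gaussian with covariance $\sigma^2I_n$. Its mean $\eta=\{m(x_j)\}$ is an arbitrary element of the regression space $\mathcal M$, whose dimension $p$ is the number of distinct sites. Risk is $R(\hat\eta,\eta)=E|\hat\eta-\eta|^2$, without normalization.

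Let $R^*(\eta)$ be the smallest risk at $\eta$ among the kriging smoothers of Section 2.2. The shape, range and amplitude of the covariance are thus all chosen with knowledge of $\eta$. Let $\hat\eta_{\mathcal F}$ be the REACT fit with basis $U$ and shrinkage class $\mathcal F$, and define

$$\Delta_{\mathcal F}(U)=\sup_{\eta\in\mathcal M}\frac{R(\hat\eta_{\mathcal F},\eta)}{R^*(\eta)+\sigma^2(\log n)^{q+2}}.\tag{1}$$

Neither the smoothness nor the size of $\eta$ is restricted. With $v_q$ the volume of the unit ball, put

$$\Gamma(\Omega)=\frac{(\pi D)^q}{q!\,v_q\,|\Omega|}.\tag{2}$$

Under the design and variance conditions of Section 2.1, the limits of (1) are as follows.

| Basis | Monotone shrinkage | Nested selection |
|---|---|---|
| Orthogonal polynomials | $\Gamma(\Omega)$ | $1+\Gamma(\Omega)$ |
| Discrete cosines ($q=1$, equal spacing) | $\infty$ | $\infty$ |
| Band basis (best possible) | $1$ | $2$ |

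On an interval, for example, polynomial regression with its degree chosen by Mallows's criterion loses asymptotically at most the factor $1+\pi/2$ to any of these smoothers.

The upper bounds are proved in three steps:

1) *Resolution.* Count the basis vectors needed to represent all plane waves up to a given frequency.

2) *Domination.* For each kriging smoother, construct one monotone shrinkage vector whose bias is essentially no larger at every $\eta$. The count in step 1 determines its variance.

3) *Adaptation.* Show that minimizing estimated risk nearly achieves the best candidate risk, uniformly over all means.

Section 2 defines the fits and their competitors and relates the problem to earlier work. Section 3 describes extensions to uneven designs, local polynomial fits and random signals. Section 4 contains the theorems and proofs.

## 2. PROCEDURE AND COMPETITORS

### 2.1 Designs and REACT fits

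A sequence of designs is *even* if $\Omega$ can be partitioned into measurable cells of diameter at most $\delta_n=n^{-1/q+o(1)}$ so that each cell $A$ contains $(1+o(1))\,n|A|/|\Omega|$ sites, uniformly over cells.

The points of a fine cubic grid that fall in $\Omega$ form an even design. So, almost surely, does a uniform random sample. In both cases, use the Voronoi cells of a maximal $n^{-1/q}\log^2n$-separated subset of $\Omega$. These cells are convex and contain balls of comparable radius, so lattice point counting or Chernoff's bound applies.

Let $U$ be an $n\times p$ matrix whose columns are an orthonormal basis of $\mathcal M$. Put $z=U'y$ and $\xi=U'\eta$. The candidate estimator $U\operatorname{diag}(f)z$ has risk and estimated risk

$$\rho(f)=\sum_i[\sigma^2f_i^2+\xi_i^2(1-f_i)^2],\qquad \hat\rho(f)=\sum_i[\hat\sigma^2f_i^2+(z_i^2-\hat\sigma^2)(1-f_i)^2].$$

The monotone class $\mathcal F_M$ consists of the nonincreasing vectors in $[0,1]^p$. The nested selection class is $\mathcal F_{NS}=\mathcal F_M\cap\{0,1\}^p$. The fits $\hat\eta_M$ and $\hat\eta_{NS}$ use a minimizer of $\hat\rho$ over the respective class. The corresponding minima of $\rho$ are denoted $\rho_M$ and $\rho_{NS}$. We assume throughout that $\hat\sigma^2\ge0$ and

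$$\sup_\eta E(\hat\sigma^2/\sigma^2-1)^2=O(1/n).\tag{3}$$

This holds when $\sigma^2$ is known. It also holds for the least squares variance estimator when $n-p$ is of order $n$.

### 2.2 Kriging smoothers

Let $e_\omega=\{\exp(i\omega\cdot x_j)\}$ be the sampled plane wave with frequency $\omega$, and define

$$T_w=\frac{|\Omega|}{n(2\pi)^q}\int_{|\omega|\le w}e_\omega e_\omega^*\,d\omega,\qquad N(w)=\operatorname{tr}T_w=\frac{|\Omega|v_qw^q}{(2\pi)^q}.\tag{4}$$

The matrices $T_w$ are real, positive semidefinite and increasing in $w$. A kriging smoother is

$$S=K(I+K)^{-1},\qquad K=K_0+\int_0^\infty s(w)\,dT_w.\tag{5}$$

Here $s\ge0$ is a nonincreasing radial spectral density with $\int s\,dN<\infty$, taken to be right continuous. The drift covariance $K_0$ is positive semidefinite, and its range consists of sampled polynomials. The risk of $Sy$ is $|(I-S)\eta|^2+\sigma^2\operatorname{tr}S^2$.

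Fix an integer $d\ge2$, as large as desired. Let $\mathcal S_n$ be the closure of the set of smoothers (5) whose drift has degree at most $d$ and which satisfy

$$s(w)\le n^d(1+w^{-d}),\qquad \operatorname{tr}S^2\le n^{1-1/d}.\tag{6}$$

The benchmark in (1) is $R^*(\eta)=\min_{S\in\mathcal S_n}R(Sy,\eta)$.

Subject to (6), this class includes kriging with Matérn and Gaussian covariances and with their mixtures. It also includes smoothing splines and thin plate splines of order $l$, where $q<2l\le d$. These arise as increasing limits in which $s$ becomes proportional to $w^{-2l}$ and the drift of degree $l-1$ becomes diffuse (Wahba 1990).

### 2.3 Choice of basis

Let $\mathcal P$ be the space of sampled polynomials of degree at most $\lceil\log n\rceil$.

a) *Polynomial basis.* To obtain $U_P$, apply Gram–Schmidt to the sampled monomials in order of total degree, discarding dependent ones.

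b) *Discrete cosine basis.* For $\Omega=[0,1]$ and $x_j=(j-\frac12)/n$, the columns of $U_{DC}$ are the normalized vectors $\{\cos(\pi kx_j)\}$, $0\le k<n$. This is Beran's smooth basis for that design.

c) *Band basis.* Define $w_j$ by $N(w_j)=j$, and put $Z_n=\mathcal M$. For $j=n-1,\dots,1$, compress $T_{w_j}$ to $Z_{j+1}$, and let $Z_j$ be the span of the eigenvectors whose eigenvalues exceed $n^{-2d-2}$. Let $U_B$ be any orthonormal basis whose initial segments span, in turn,
$$\mathcal P\subset\mathcal P+Z_1\subset\dots\subset\mathcal P+Z_n.$$
The construction uses only the sites, $\Omega$ and $d$.

### 2.4 Connections

*Oracle inequalities.* Kneip (1994), Beran and Dümbgen (1998), and Cavalier and Tsybakov (2001) treated adaptation over ordered smoothers or monotone shrinkage vectors. On a circle or on the whole line, all convolution smoothers are diagonal in the Fourier basis. A monotone oracle inequality then covers every kernel with a monotone Fourier transform; see Rigollet (2006). On a bounded region or a scattered design, the smoothers (5) have no common eigenbasis. Theorem 2 substitutes for one.

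*Comparisons at every mean.* Dhillon, Foster, Kakade and Ungar (2013) showed that principal component regression is within a factor 4 of ridge regression. Ali, Kolter and Tibshirani (2019) and Wu et al. (2025) compared gradient methods with ridge regression. In these results the two estimators share their eigenvectors. Here one basis must serve against an infinite-dimensional family of covariances.

*Boundary effects.* Cox (1988) obtained convergence rates for polynomial regression. The boundary bias of trigonometric fits is well known and accounts for the second row of our table. Eubank and Speckman (1990) corrected it by adjoining polynomials, a device retained in $U_B$. Beran (2004) used bases generated by higher-order penalties. Barthelmé et al. (2023) showed that kriging tends to polynomial or spline regression as the covariance becomes flat, with $n$ fixed.

*Approximation of waves.* That polynomials need $\pi$ terms per wavelength, rather than 2, is classical (Gottlieb and Orszag 1977). Trefethen (2017) stressed that the diagonal of a cube governs the total degree required. The sine substitution in Lemma 1 is due to Kosloff and Tal-Ezer (1993); see also Hale and Trefethen (2008). Lemma 2 is a sampled version of the eigenvalue concentration studied by Slepian (1964) and Landau (1967). The contribution here is to turn these facts into sharp risk comparisons that hold at every mean.

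## 3. EXTENSIONS

### 3.1 Uneven designs

Suppose that the sites are sampled from a density whose maximum on $\Omega$ is at most $\Lambda$ times its minimum. By deleting or adding sites cell by cell, the design can almost surely be enclosed between two even designs whose sizes have asymptotic ratio at most $\Lambda$. Theorem 5 then bounds the limiting monotone polynomial ratio by $\max\{\Gamma(\Omega),\Lambda^2\}$. On an interval, the bound $\pi/2$ survives when $\Lambda\le1.25$. We do not claim sharpness for uneven designs.

### 3.2 Local polynomial fits

Local polynomial smoothers are generally asymmetric and so lie outside $\mathcal S_n$. Theorem 6 shows that $\pi/2$ and $1+\pi/2$ remain upper bounds against them on an equally spaced design. It requires Gaussian weights, a fixed degree, bandwidth between $n^{-1+1/d}$ and $n^{-1/d}$, and a mean of polynomial size. The proof uses the fact that polynomials resolve fine detail near the endpoints with very few terms.

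### 3.3 Random signals

If $\eta$ is centered Gaussian with covariance $\sigma^2K$, then $Sy$ is the Bayes estimator. Suppose that the design is even and $S\in\mathcal S_n$. Averaging Theorem 3 over $\eta$ shows that the monotone fit in the band basis asymptotically attains the Bayes risk, provided that this risk grows faster than $\sigma^2(\log n)^{\max(q,2)}$. No covariance model has to be fitted.

## 4. SUPPORTING ASYMPTOTICS

Constants $C$ may depend on $\Omega$, $d$, the design sequence, the constant in (3), and fixed auxiliary parameters such as $\epsilon$. They do not depend on $n$, $\eta$ or $S$. Let $V_k$ be the span of the first $k$ columns of $U$, with $V_k=\mathcal M$ for $k\ge p$. Let $Q_k$ be the orthogonal projection onto $V_k^\perp$. Matrix norms are operator norms.

### 4.1 Resolution of plane waves

For $0<\theta<\pi/2$, put $\psi_\theta(t)=\sin(\theta t)/\sin\theta$ and $c_\theta=\sin\theta/\theta$. Put $\psi_0(t)=t$ and $c_0=1$.

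**Lemma 1.** *Fix $\theta\in[0,\pi/2)$ and $\epsilon>0$. For every real $\nu$ and every $L\ge1$, the function $e^{i\nu t}$ is within $e^{-L}$, uniformly on $[-1,1]$, of a polynomial in $\psi_\theta(t)$ of degree at most $(1+\epsilon)c_\theta|\nu|+CL$.*

*Proof.* Let $\mathcal E_a$ be the filled ellipse with foci $\pm1$ and semiaxes $\cosh a$ and $\sinh a$. By Bernstein's theorem (Trefethen 2013, Theorem 8.2), a function analytic and bounded by $M$ on $\mathcal E_a$ is within $2Me^{-ka}/(e^a-1)$ on $[-1,1]$ of a polynomial of degree $k$.

Choose $a>0$ with $\sinh a\le(1+\epsilon)a$ and $\sin\theta\cosh a<1$. For $\theta>0$, the inverse $t(u)=\theta^{-1}\arcsin(u\sin\theta)$ of $\psi_\theta$ is analytic on $\mathcal E_a$. Define $b$ by $\sinh b=\sin\theta\sinh a$. Then $\cosh b\ge\sin\theta\cosh a$, so $(\sin\theta)\mathcal E_a\subset\mathcal E_b$. Since $\sin\zeta\in\mathcal E_b$ forces $|\operatorname{Im}\zeta|\le b$,
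$$|\operatorname{Im}t(u)|\le b/\theta\le(1+\epsilon)ac_\theta\quad\text{on }\mathcal E_a.$$
The final bound also holds for $\theta=0$, where $t(u)=u$. Apply Bernstein's theorem with $M=\exp[(1+\epsilon)ac_\theta|\nu|]$. ∎

Write $\|g\|_n^2=(|\Omega|/n)\sum_j|g(x_j)|^2$, and let $\|g\|_\Omega$ be the norm in $L^2(\Omega)$. Let $\operatorname{osc}g(x)$ be the supremum of $|g(x')-g(x)|$ over $x'\in\Omega$ with $|x'-x|\le\delta_n$. For an even design, uniformly in $g$,

$$\big|\,\|g\|_n-\|g\|_\Omega\big|\le o(1)\|g\|_\Omega+2\|\operatorname{osc}g\|_\Omega.\tag{7}$$

To see this, divide each cell equally among its sites, and let $\bar g=g(x_j)$ on the part assigned to $x_j$. Then $\|g\|_n=(1+o(1))\|\bar g\|_\Omega$ and $|\bar g-g|\le\operatorname{osc}g$.

**Lemma 2.** *Let $\lambda_1(w)\ge\lambda_2(w)\ge\dots$ be the eigenvalues of $T_w$.*

*(a) Fix $\epsilon>0$. For every design, every $w>0$ and every $L\ge1$, the eigenvalues with index exceeding $(1+\epsilon)N(w)+CL^q$ have sum at most $N(w)e^{-L}$.*

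*(b) For an even design, $\|T_w\|\le C\delta_n^qN(w)$ whenever $w\ge1/\delta_n$.*

*(c) For an even design, if $w\to\infty$ and $w\delta_n\to0$, then $\|T_w\|\le1+o(1)$ and*
$$\sum_j\big|\lambda_j(w)-1\{j\le N(w)\}\big|=o(N(w)).$$

*Proof.* Cover $\Omega$ by finitely many disjoint cubes of side $2\alpha$, and the unit ball by finitely many cubes of side $2\beta$, each cover having relative excess volume at most $\epsilon$. Dilate the second cover by $w$.

Fix a spatial cube and a frequency cube with center $\omega_0$. For $x$ and $\omega$ in these cubes, $e^{i\omega\cdot x}$ is a constant of modulus one times $e^{i\omega_0\cdot x}\prod_{l=1}^qe^{i\nu_lt_l}$. Here $t\in[-1,1]^q$ is the rescaled position in the spatial cube, and $|\nu_l|\le\alpha\beta w$. Apply Lemma 1 to each factor, with $c_\theta\le2(1+\epsilon)/\pi$. All these waves are then within $e^{-L}$, on the spatial cube, of one space of dimension at most
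$$\Big[(1+\epsilon)^2\frac{(2\alpha)(2\beta w)}{2\pi}+CL\Big]^q.$$
Summing over pairs of cubes gives a subspace of $\mathbb C^n$, of dimension at most $(1+\epsilon)^{2q+3}N(w)+CL^q$, that lies within $n^{1/2}e^{-L}$ of every $e_\omega$ with $|\omega|\le w$. By (4), the trace of $T_w$ on its orthogonal complement is at most $N(w)e^{-2L}$. Ky Fan's extremal principle gives (a), after renaming $\epsilon$.

Next, $T_w=E_wE_w^*$, where $E_w$ sends a function $g\in L^2(R^q)$ with spectrum in $\{|\omega|\le w\}$ to the vector $(|\Omega|/n)^{1/2}\{g(x_j)\}$. Such a function satisfies $g=g*\phi_w$, where $\phi_w=w^q\phi(w\,\cdot)$ and $\phi$ is a Schwartz function whose Fourier transform is 1 on the unit ball. Hence $\operatorname{osc}g\le|g|*\Phi$, with
$$\Phi(u)=\sup_{|v|\le\delta_n}|\phi_w(u+v)-\phi_w(u)|.$$
For $w\delta_n\le1$ we have $\int\Phi\le Cw\delta_n$. Young's inequality and (7) then give
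$$\|T_w\|^{1/2}\le1+o(1)+Cw\delta_n.$$
This proves the norm bound in (c). For (b), cover the frequency ball by $C(w\delta_n)^q$ balls of radius $1/\delta_n$. Each contributes a matrix unitarily equivalent to $T_{1/\delta_n}$.

Finally, (a) with $L=w^{1/2}$ and arbitrary $\epsilon$, together with the norm bound, gives $\sum_{j>N(w)}\lambda_j=o(N(w))$. The other eigenvalues sum to $(1-o(1))N(w)$, and none exceeds $1+o(1)$. This completes (c). ∎

Say that a sequence of bases has *rate* $\gamma\ge1$ if, for each $\epsilon>0$, there is a $C$ with the following property. For all large $n$, all $w>0$ and all $k\ge(\gamma+\epsilon)N(w)+C\log^qn$,

$$\mathcal P\subset V_k\qquad\text{and}\qquad\operatorname{tr}(Q_kT_w)\le n^{-2d-1}.\tag{8}$$

**Theorem 1.** *For any designs in $\Omega$, the basis $U_P$ has rate $\Gamma(\Omega)$ and the basis $U_B$ has rate 1.*

*Proof.* By the isodiametric inequality, $\Gamma(\Omega)$ is at least its value $a_q=(2\pi)^q/(q!v_q^2)$ for a ball. Since $a_1=\pi/2$, $a_2=2$ and $a_{q+2}=a_q(q+2)/(q+1)$, we have $\Gamma(\Omega)>1$. If $N(w)>n-1$, then $k\ge n$ and (8) is trivial. Suppose therefore that $N(w)\le n-1$.

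For $|\omega|\le w$, the linear form $\omega\cdot x$ ranges over an interval of length at most $wD$. Use Lemma 1 with $\theta=0$ and $L=(d+1)\log n$. It shows that (8) holds once $V_k$ contains the polynomials of degree $l=\lceil(1+\epsilon)wD/2+C\log n\rceil$. Their dimension is at most
$$\binom{l+q}{q}\le(1+\epsilon)^{q+1}\frac{(wD/2)^q}{q!}+C\log^qn.$$
Since $(wD/2)^q/q!=\Gamma(\Omega)N(w)$, the first assertion follows.

For $U_B$, eigenvalue interlacing and Lemma 2(a) with $L=(2d+3)\log n$ give $\dim Z_j\le(1+\epsilon)j+C\log^qn$. Let $\Pi_j$ project onto $Z_j$. Because $T_w$ increases with $w$,
$$\operatorname{tr}[(I-\Pi_j)T_{w_j}]\le\sum_{i=j}^{n-1}\operatorname{tr}[(\Pi_{i+1}-\Pi_i)T_{w_i}]\le n\cdot n^{-2d-2}.$$
Take $j=\lceil N(w)\rceil$, and note that $\dim\mathcal P\le C\log^qn$. ∎

### 4.2 Domination by a candidate estimator

The shrinkage vector in the next theorem depends on the smoother but not on the mean.

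**Theorem 2.** *Suppose that the design is even and the bases have rate $\gamma$. Fix $\epsilon>0$. For all large $n$ and every $S\in\mathcal S_n$, there is an $f\in\mathcal F_M$ such that*

$$\sum_j(1-f_j)^2\xi_j^2\le(1+\epsilon)|(I-S)\eta|^2\quad\text{for every }\eta\in\mathcal M,\tag{9}$$

$$\sum_jf_j^2\le(\gamma+\epsilon)\operatorname{tr}S^2+C\log^qn.\tag{10}$$

*Proof.* Since $\mathcal F_M$ is compact, it suffices to treat $S$ of the form (5). Put $\kappa=s/(1+s)$ and $w_0=\log n$. Define $W$ by $N(W)=n^{1-1/(2d)}$, so that $W\delta_n\to0$. All $o(1)$ terms below are uniform in $S$.

*Variance of the smoother.* Lemma 2(c) holds along every sequence in $[w_0,W]$, hence uniformly there. Since $K\ge s(w)T_w$, the eigenvalue of $S$ with index $\lceil(1-\epsilon)N(w)\rceil$ is at least $(1-\epsilon)\kappa(w)$, for large $n$ and all $w\in[w_0,W]$. Integrating over the index gives

$$\operatorname{tr}S^2\ge(1-\epsilon)^3\int_{w_0}^W\kappa^2\,dN.\tag{11}$$

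By (6) and the monotonicity of $\kappa$, it follows that $s(W)=o(1)$.

*High frequencies.* Put
$$H=\int_W^\infty s\,dT,\qquad G=\int_0^\infty s(\max\{w,1/\delta_n\})\,dT_w.$$
Then $H\le s(W)T_{1/\delta_n}+G$ and $G\le K$. The matrix $G$ is a positive mixture of matrices $T_w$ with $w\ge1/\delta_n$. Lemma 2(b) therefore gives
$$\|G\|\le C\delta_n^q\operatorname{tr}G\le C\delta_n^q(1+\|G\|)\operatorname{tr}S.$$
Now $\operatorname{tr}S\le(n\operatorname{tr}S^2)^{1/2}\le n^{1-1/(2d)}$. Hence $\|G\|=o(1)$ and $\|H\|=o(1)$.

*Low frequencies.* Let $b=\max\{1,\|T_W\|\}=1+o(1)$. Put $k(w)=\lceil(\gamma+\epsilon)N(w)+C\log^qn\rceil$, with $C$ chosen so that (8) holds. We claim that, uniformly in $w\in[w_0,W]$,

$$\Big\|Q_{k(w)}\int_0^w(b^{-1}+s)\,dT\Big\|=o(1).\tag{12}$$

Let $l=\lceil\log n\rceil+1$. Taylor expansion and $\mathcal P\subset V_{k(w)}$ give $|Q_{k(w)}e_\omega|\le n^{1/2}(D|\omega|)^l/l!$. By (6), the frequencies $|\omega|\le1$ therefore contribute at most $Cn^dD^l/l!=o(1)$.

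On $[1,w]$ the integrand is at most $3n^d$. By Cauchy–Schwarz and (8), these frequencies contribute at most
$$3n^d[\operatorname{tr}(Q_{k(w)}T_w)]^{1/2}\|T_w\|^{1/2}=O(n^{-1/2}).$$
This proves (12).

*Tails of the mean.* Define a positive semidefinite matrix-valued measure $M$ as $b^{-1}dT_u$ on $[0,W]$, together with mass $I-T_W/b$ at $u=\infty$. Its total mass is $I$. Set $s(\infty)=0$ and $r=(I-S)\eta$. Then
$$\eta=(I+K)r=K_0r+Hr+\int(1+bs(u))\,M(du)\,r.$$
The scalar measure $\mu(du)=r'M(du)r$ has total mass $|r|^2$. Cauchy–Schwarz gives $|\int g\,dM\,r|^2\le\int g^2d\mu$ for every bounded $g$. Also $K_0r\in\mathcal P$ for large $n$. Split the integral at $w$ and use (12) to obtain, for all $w\in[w_0,W]$,

$$|Q_{k(w)}\eta|\le b\Big[\int_{u>w}(1-\kappa(u))^{-2}\mu(du)\Big]^{1/2}+o(1)|r|.\tag{13}$$

*Mixing the cutoffs.* Let $\tau$ be a random variable in $[w_0,W]$ with $P(\tau\le u)=(1-\kappa(u))^2$ for $w_0\le u<W$. Define $f\in\mathcal F_M$ by

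$$(1-f_j)^2=P\{k(\tau)<j\}.\tag{14}$$

The left side of (9) then equals $E|Q_{k(\tau)}\eta|^2$. We have $P(\tau<u)\le(1-\kappa(u))^2$ on $(0,W]\cup\{\infty\}$. By (13), Minkowski's inequality and Fubini's theorem, this expectation is at most $(b+o(1))^2|r|^2$. This proves (9).

By (14), $f_{k(u)+1}\le\kappa(u)$ for $w_0\le u<W$, and $f_j=0$ for $j>k(W)$. Integrating over $u$ gives

$$\sum_jf_j^2\le k(w_0)+1+(\gamma+\epsilon)\int_{w_0}^W\kappa^2\,dN.\tag{15}$$

Together with (11), this proves (10) after renaming $\epsilon$. ∎

A monotone candidate also yields a nested one. For every $f\in\mathcal F_M$ and $a>0$,

$$\rho_{NS}\le(1+a)\sum_j(1-f_j)^2\xi_j^2+(1+a^{-1})\sigma^2\sum_jf_j^2.\tag{16}$$

Indeed, choose a random cutoff $k$ with $P(k<j)=\min\{1,(1+a)(1-f_j)^2\}$. Since $1\le(1+a)(1-f_j)^2+(1+a^{-1})f_j^2$, we have $P(k\ge j)\le(1+a^{-1})f_j^2$. Averaging the nested candidate risks over $k$ gives (16).

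### 4.3 Adaptation

The next lemma is in the spirit of Beran and Dümbgen (1998). We include a proof because the bound must hold with no restriction on $\xi$.

**Lemma 3.** *Assume (3). For every basis, every $\eta\in\mathcal M$, and $\mathcal F=\mathcal F_M$ or $\mathcal F_{NS}$,*
$$|R(\hat\eta_{\mathcal F},\eta)-\rho_{\mathcal F}|\le C\big[\sigma\rho_{\mathcal F}^{1/2}\log n+\sigma^2\log^2n\big].$$

*Proof.* Take $\sigma=1$. Write $\zeta=z-\xi$, $v=\hat\sigma^2$ and $h=1-f$, with operations performed componentwise. Apart from a term free of $f$,

$$\hat\rho(f)-\rho(f)=2\sum h^2\xi\zeta-\sum(1-h^2)(\zeta^2-1)+2(v-1)\sum f.\tag{17}$$

The loss satisfies

$$|fz-\xi|^2-\rho(f)=\sum f^2(\zeta^2-1)-2\sum(h-h^2)\xi\zeta.\tag{18}$$

With the convention $0/0=0$, put
$$Y_1=\max_k\frac{|\sum_{i\le k}(\zeta_i^2-1)|}{k^{1/2}},\qquad Y_2=\max_k\frac{|\sum_{i>k}\xi_i\zeta_i|}{(\sum_{i>k}\xi_i^2)^{1/2}}.$$
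Both have second moment $O(\log n)$. For $Y_1$, apply Doob's inequality on dyadic blocks. The variable $Y_2$ is the largest modulus of at most $n$ standard normal variables.

For nonnegative nonincreasing $a$, summation by parts gives
$$\Big|\sum a(\zeta^2-1)\Big|\le Y_1\sum_ka_k(\sqrt k-\sqrt{k-1})\le Y_1|a|(1+\log n)^{1/2}.$$
This applies to $a=f^2$ and to $a=1-h^2\le2f$.

Next put $B(u)=\sum_{h_i>u}\xi_i^2$, so that $\int_0^12uB(u)\,du=|h\xi|^2$. The level sets of $h$ are terminal segments. Cauchy–Schwarz therefore gives
$$\Big|\sum h^2\xi\zeta\Big|\le Y_2\int_0^12uB(u)^{1/2}du\le Y_2|h\xi|,$$
$$\Big|\sum(h-n^{-2})_+\xi\zeta\Big|\le Y_2\int_{n^{-2}}^1B(u)^{1/2}du\le Y_2|h\xi|(\log n)^{1/2}.$$
Finally, $\sum f\le n^{1/2}|f|$. Thus there is a random variable $Y$, with $EY^2\le C\log^2n$, such that the following bounds hold for all $f\in\mathcal F_M$. The right side of (17) has modulus at most $Y\rho(f)^{1/2}$. The right side of (18) has modulus at most $Y\rho(f)^{1/2}+2|\sum g\xi\zeta|$, where $g=\min\{h,n^{-2}\}$.

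At the minimizer $\hat f=1-\hat h$ of $\hat\rho$, we have $\sum\hat hz^2\le2nv$. For $\mathcal F_{NS}$, this follows by comparison with $h=0$. For $\mathcal F_M$, compare with $(\hat h-t)_+$ and let $t\downarrow0$. Hence $|\hat gz|^2\le2v/n$, and
$$E\Big|\sum\hat g\xi\zeta\Big|\le E\big[|\hat gz|\,|\zeta|+n^{-2}|\zeta|^2\big]=O(1).$$
The bound on (17) implies $\rho_{\mathcal F}^{1/2}\le\rho(\hat f)^{1/2}\le\rho_{\mathcal F}^{1/2}+Y$. Insert this into the bound on (18) and take expectations. ∎

### 4.4 Exact risk ratios

**Theorem 3.** *Suppose that the design is even, (3) holds, and the bases have rate $\gamma$. For every $\epsilon>0$, all large $n$, and every $\eta\in\mathcal M$,*
$$R(\hat\eta_M,\eta)\le(\gamma+\epsilon)R^*(\eta)+C\sigma^2(\log n)^{\max(q,2)},$$
$$R(\hat\eta_{NS},\eta)\le(1+\gamma+\epsilon)R^*(\eta)+C\sigma^2(\log n)^{\max(q,2)}.$$

This follows from Theorem 2, inequality (16) with $a=\gamma$, and Lemma 3. The next theorem shows that the constants supplied by Theorem 1 are exact.

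**Theorem 4.** *Suppose that the design is even and (3) holds. As $n\to\infty$:*

*(a) $\Delta_M(U_P)\to\Gamma(\Omega)$ and $\Delta_{NS}(U_P)\to1+\Gamma(\Omega)$.*

*(b) $\Delta_M(U_B)\to1$ and $\Delta_{NS}(U_B)\to2$. Every sequence of bases chosen without reference to $y$ has $\liminf\Delta_M\ge1$ and $\liminf\Delta_{NS}\ge2$.*

*(c) On the equally spaced design in $[0,1]$, both ratios for $U_{DC}$ are eventually at least a positive multiple of $n^{1/4}/\log^3n$.*

*Proof.* Only the lower bounds remain. Define $w$ by $N=N(w)=n^{1/(q+3)}$, so that $w^{q+2}\delta_n\to0$. Suppose that there are constants $\alpha,\beta>0$ and unit vectors $u\in\mathcal M$ with

$$u'T_wu\to1,\qquad|Q_ku|^2\ge\alpha-o(1),\qquad k=\lfloor\beta N\rfloor.\tag{19}$$

For fixed $A>0$, take $\eta=\sigma(AN)^{1/2}u$ and $K=AT_w$. The resulting smoother lies in $\mathcal S_n$ for large $n$. By (19) and Lemma 2(c), the spectral distribution of $T_w$ at $u$ concentrates at 1, and
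$$\frac{R(Sy,\eta)}{\sigma^2N}\to\frac{A}{(1+A)^2}+\frac{A^2}{(1+A)^2}=\frac A{1+A}.$$
On the other hand, every monotone $f$ satisfies
$$\rho(f)\ge\sigma^2\big[kf_k^2+(\alpha-o(1))AN(1-f_k)^2\big].$$
Minimize over $f_k\in[0,1]$, or over $f_k\in\{0,1\}$, and apply Lemma 3. This gives
$$\liminf\Delta_M\ge\frac{\alpha\beta(1+A)}{\beta+\alpha A},\qquad\liminf\Delta_{NS}\ge\frac{1+A}{A}\min\{\beta,\alpha A\}.$$
Let $A\to\infty$ in the first bound, and take $A=\beta/\alpha$ in the second:

$$\liminf\Delta_M\ge\beta,\qquad\liminf\Delta_{NS}\ge\alpha+\beta.\tag{20}$$

For an arbitrary basis and any $\beta<1$, choose $u$ orthogonal to $V_k$ within the span of the first $k+1$ eigenvectors of $T_w$. Lemma 2(c) gives (19) with $\alpha=1$. This proves (b).

For (a), we place a wave packet at the middle of a diameter. Fix $0<\epsilon<1/2$ and put $a=(1-\epsilon)D/2$. In suitable orthogonal coordinates $x=(x^{(1)},x')$, the set $\Omega$ contains a tube $[-a,a]\times B'$, where $B'$ is a small ball. Let $\chi$ and $\psi$ be nonzero smooth functions supported in $[-\epsilon,\epsilon]$ and $B'$, with $\psi$ omitted when $q=1$. Put
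$$\nu=(1-\epsilon)aw,\qquad G(t)=\chi(t)\cos\nu t,\qquad g(x)=G(x^{(1)}/a)\psi(x').$$
Let $u$ be the normalized vector $\{g(x_j)\}$.

The norm $\|g\|_\Omega$ has a positive limit, and (7) gives $\|g\|_n/\|g\|_\Omega\to1$. The Fourier transform of $g$ consists of two translates of a fixed Schwartz function, centered at distance $(1-\epsilon)w$ from the origin. Hence the part $g_w$ of $g$ with frequencies at most $w$ satisfies $\|g-g_w\|_\infty\to0$. Consequently,
$$(u'T_wu)^{1/2}\ge u'E_wg_w/\|g_w\|_{L^2}\to1.$$
With Lemma 2(c), this is the first condition in (19).

The Legendre operator $\mathcal LG=-((1-t^2)G')'$ has eigenvalue $j(j+1)$ on the Legendre polynomial of degree $j$. Direct differentiation gives, in $L^2[-1,1]$,
$$\|(\mathcal L-\nu^2)G\|\le(\epsilon^2+o(1))\nu^2\|G\|.$$
Put $l=\lfloor(1-\epsilon)\nu\rfloor$. For large $n$ we have $\nu^2-l(l+1)\ge\frac32\epsilon\nu^2$. The projection of $G$ onto polynomials of degree at most $l$ therefore has norm at most $\epsilon\|G\|$. Integrating over the lines of the tube gives

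$$\|g-P\|_\Omega^2\ge(1-\epsilon^2)\|g\|_\Omega^2\tag{21}$$

for every polynomial $P$ of total degree at most $l$.

It remains to transfer (21) to the sites. Markov's inequality on a convex body states that $\|\nabla P\|_\infty\le Cl^2\|P\|_\infty$ (Wilhelmsen 1974). It follows that $|P|\ge\|P\|_\infty/2$ on a subset of $\Omega$ with volume at least $l^{-2q}/C$, so $\|P\|_\infty\le Cl^q\|P\|_\Omega$. Thus
$$\operatorname{osc}P\le C\delta_nl^{q+2}\|P\|_\Omega=o(1)\|P\|_\Omega.$$
By (7), sampling is asymptotically isometric on these polynomials. In particular, their samples span exactly the first $\binom{l+q}{q}$ columns of $U_P$. Moreover, the least squares polynomial $P$ for the sampled $g$ has bounded norm, so $\|g-P\|_n=\|g-P\|_\Omega+o(1)$.

Since $\binom{l+q}q/N\to(1-\epsilon)^{3q}\Gamma(\Omega)$, condition (19) holds with $\alpha=1-\epsilon^2$ and any $\beta<(1-\epsilon)^{3q}\Gamma(\Omega)$. Apply (20) and let $\epsilon\downarrow0$ to obtain (a).

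For (c), take $\eta_j=\sigma x_j$. The least squares line belongs to $\mathcal S_n$ and has risk $2\sigma^2$. Let $D_1$ be the first difference matrix. The cosine with frequency $k$ is an eigenvector of $D_1'D_1$ with eigenvalue $4\sin^2(\pi k/2n)$, while $D_1'D_1\eta=(\sigma/n)(-1,0,\dots,0,1)'$. Taking inner products gives
$$\xi_{k+1}^2\ge4\sigma^2n/(\pi k)^4\quad\text{for odd }k\le n/2.$$
Thus at least $n^{1/4}/C$ coefficients have $\xi_i^2\ge\sigma^2$. Each contributes at least $\sigma^2/2$ to every $\rho(f)$. Lemma 3 completes the proof. ∎

Theorem 4 has three implications worth noting.

(a) The price of the polynomial basis depends on the shape of the region and is smallest for a ball. There it equals $\pi/2$, $2$ and $3\pi/4$ in dimensions 1, 2 and 3, and by Stirling's formula it grows only like $(\pi q/2)^{1/2}$. On an $a\times b$ rectangle it equals $\frac\pi2(a/b+b/a)$.

(b) The means used for the lower bounds satisfy $|\eta|^2\le n\sigma^2$. The constants are therefore not an artifact of very large signals.

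(c) The factor 2 between nested selection and monotone shrinkage in Beran's Theorem 4 reappears as the best possible constant for nested selection in any basis.

### 4.5 Uneven designs and local polynomials

**Theorem 5.** *Assume (3). Suppose that the design contains an even design of size $n_1$ and is contained in an even design of size $n_2$, where $\limsup n_2/n_1\le\Lambda<\infty$. Then bases of rate $\gamma$ satisfy*
$$\limsup\Delta_M\le\max\{\gamma,\Lambda^2\},\qquad\limsup\Delta_{NS}\le\gamma+\Lambda^2.$$

*Proof.* In the proof of Theorem 2, multiply $T_w$ by $n/n_1$ and $s$ by $n_1/n$. This leaves $K$ unchanged and alters the trace bound in (8) by a bounded factor. Let $\delta_n$ be the larger of the cell diameters for the two even designs.

The rescaled $T_w$ contains the matrix (4) of the smaller design as a principal submatrix, so interlacing preserves (11). It is itself a principal submatrix of $n_2/n_1$ times the matrix (4) of the larger design. Hence Lemma 2(b) persists, and $b\le\Lambda+o(1)$. The rest of the proof gives (10), and gives (9) with factor $\Lambda^2+\epsilon$. Now use (16) with $a=\gamma/\Lambda^2$, and Lemma 3. ∎

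**Theorem 6.** *Assume (3). Let $\Omega=[0,1]$, $x_j=(j-\frac12)/n$ and $U=U_P$. Let $S_h$ be the local polynomial smoother of fixed degree $l_0\ge0$ with Gaussian weights and bandwidth $h$. For every $\epsilon>0$ and all large $n$,*
$$R(\hat\eta_M,\eta)\le(\tfrac\pi2+\epsilon)R(S_hy,\eta),\qquad R(\hat\eta_{NS},\eta)\le(1+\tfrac\pi2+\epsilon)R(S_hy,\eta)$$
*whenever $n^{-1+1/d}\le h\le n^{-1/d}$ and $|\eta|\le\sigma n^d$.*

*Proof.* Take $\sigma=1$. Call a quantity negligible if it is uniformly $O(n^{-A})$ for every $A$. Extend the grid to all integers $j$, and extend vectors by zero.

For a bounded even function $\psi$, let $\psi[a]$ be the result of multiplying the transform $\hat a(\omega)=\sum_ja_je^{-i\omega x_j}$ by $\psi(h\omega)$ on $|\omega|\le\pi n$. Suppose that $\psi$ is a Schwartz function with inverse transform $\check\psi$, and that $|a|$ is polynomially bounded. Since $nh\ge n^{1/d}$, Poisson summation shows that $\psi[a]$ agrees on the grid, up to negligible error, with the smooth function

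$$x\mapsto(nh)^{-1}\sum_j\check\psi((x-x_j)/h)\,a_j.\tag{22}$$

*The interior filter.* Let $\varphi$ be the standard normal density and $u_j=(x_j-x)/h$. The local moment matrix has entries $(nh)^{-1}\sum_{j=1}^nu_j^{a+b}\varphi(u_j)$, $0\le a,b\le l_0$. It is uniformly positive definite for $x\in[0,1]$, because the $u_j$ fill $[0,1]$ or $[-1,0]$ with vanishing mesh. Its $l$-th derivative in $x$ is $O(h^{-l})$, and the same is true of its inverse.

On $[h^{1/2},1-h^{1/2}]$, this matrix differs negligibly from the Gaussian moment matrix. There $S_h$ acts, up to negligible error, as convolution with a polynomial of degree at most $l_0$ times $\varphi$. Since polynomials of degree $l_0$ are reproduced, the transfer function is $1+O(u^{l_0+1})$, and so it must be
$$\kappa(u)=e^{-u^2/2}\sum_{2j\le l_0}(u^2/2)^j/j!.$$
This function decreases strictly from 1 on $u\ge0$. Here $N(w)=w/\pi$. Summing the squares of the interior rows and using Parseval's identity gives

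$$\operatorname{tr}S_h'S_h\ge(1-o(1))\int_0^\infty\kappa(hw)^2\,dN(w).\tag{23}$$

The integral is a positive constant times $1/h$.

*The boundary term.* Put $r=\eta-S_h\eta$ and $e=\kappa[\eta]-S_h\eta$. Then $(1-\kappa)[\eta]=r-e$, and $e$ is negligible farther than $h^{1/2}$ from $\{0,1\}$. Choose a smooth even $\chi$ with values in $[0,1]$, equal to 0 on $[-\epsilon/2,\epsilon/2]$ and to 1 outside $[-\epsilon,\epsilon]$. Then

$$\eta=(1-\chi)[\eta]+\frac{\chi}{1-\kappa}[r]-\frac{\chi}{1-\kappa}[e].\tag{24}$$

The function $\chi/(1-\kappa)-1$ is Schwartz. By (22) and the bounds on the moment matrix, the last term of (24) agrees at the sites, up to negligible error, with a smooth function on $[0,1]$ whose $l$-th derivative is $O(n^dh^{-l})$. This function is negligible farther than $2h^{1/2}$ from the endpoints. Multiply it by a smooth cutoff, on the scale $h^{1/2}$, that equals 1 within distance $2h^{1/2}$ of the endpoints and 0 beyond $3h^{1/2}$.

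Now substitute $x=(1-\cos t)/2$. On the support of the cutoff, $dx/dt=O(h^{1/4})$. By the chain rule, the $l$-th derivative in $t$ is $O(n^dh^{-3l/4})$. Truncating the cosine series in $t$ at order $h^{-4/5}$ therefore leaves a negligible error. Thus the last term of (24) is negligibly close to a polynomial in $x$ of degree at most $h^{-4/5}$.

*Domination.* Put $w_0=\epsilon/h$, $W=\pi n$ and $k(w)=\lceil(\pi/2+\epsilon)N(w)\rceil$. Let $w\in[w_0,W]$. By Lemma 1 with $\theta=0$ and $L=\log^2n$, every sequence with polynomially bounded norm and spectrum in $[-w,w]$ is negligibly close, at the sites, to $V_{k(w)}$. Also $k(w)>h^{-4/5}+1$ for large $n$. Hence (24) gives
$$|Q_{k(w)}\eta|\le\Big[\frac1{2\pi n}\int_{w<|\omega|\le W}\frac{|\hat r(\omega)|^2}{(1-\kappa(h\omega))^2}\,d\omega\Big]^{1/2}+o(1).$$
This has the form of (13), with a measure of total mass $|r|^2$.

Apply construction (14) with $\kappa(h\,\cdot)$ in place of $\kappa$. The resulting $f$ has squared bias at most $(|r|+o(1))^2$. By (15) and (23), its variance is at most $(\pi/2+O(\epsilon))\operatorname{tr}S_h'S_h$. Finally use (16) with $a=\pi/2$, and Lemma 3. Their logarithmic remainders are absorbed because $1/h\ge n^{1/d}$. ∎
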